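# The Price of Conditioning on the Sample Sizes: A Squared-Logarithmic Law for Learning Automata in Bernoulli Environments

Claude

*Autonomous unpublished manuscript*

**Abstract**

The number of times that a Learning Automaton tries an action depends on the responses that it receives. Convergence proofs nevertheless sometimes condition on these numbers and apply Hoeffding's inequality as though they had been fixed in advance. We determine how fast an automaton can learn if this step is to be nearly valid. Call an automaton *η-decoupled* if, given the sample sizes, each sample mean has a bias of at most η standard errors. This yields the conditional "multi-action" Hoeffding inequality, up to a shift proportional to η.

We consider stationary Bernoulli Environments, a fixed η ∈ (0,1], and automata with subpolynomial regret. We prove that the least expected number of trials that an η-decoupled automaton can give an inferior action by time $T$ is asymptotic to $(\ln T)^2/(\eta\rho)^2$, where $\rho$ is that action's Fisher–Rao distance from the best one. The Lai–Robbins law thus changes in both order and geometry. No other estimator avoids the order $(\ln T)^2$ if, given its sample size $n$, it obeys the Chernoff bounds up to a factor $e^{O(\sqrt n)}$. For automata within total variation $\delta_T$ of a decoupled one we find the exact leading term for every $\delta_T$. The Lai–Robbins constant survives if and only if $\ln(1/\delta_T)=o(\sqrt{\ln T})$. One algorithm, which is told $T$, attains these leading terms. With $r$ actions its worst-case regret is $O(\min\{T,\sqrt{rT}/\eta\})$, which is optimal for $\delta_T\le1/20$.

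**Keywords:** *Learning Automata, Estimator Algorithms, Hoeffding's inequality, Conditional bias, Regret.*

## 1 Introduction

A Learning Automaton (LA) repeatedly selects one of $r$ actions, receives a random reward or penalty, and tries to settle on the action with the largest reward probability [2]. Estimator Algorithms (EAs) keep a running estimate of each reward probability and let these estimates steer the selection. The best-known examples are the Pursuit algorithm of Thathachar and Sastry [3] and the Discretized Pursuit Algorithm (DPA) of Oommen and Lanctôt [4].

The same problem is studied as the Bernoulli multi-armed bandit, where the limits of unconstrained learning are known. Lai and Robbins [5] showed that an action with reward probability $d_i$, below the best value $d^*$, must be tried about $\ln T/\mathrm{kl}(d_i,d^*)$ times by time $T$, where kl is the Kullback–Leibler divergence. Index rules attain this bound [5, 6]. The best worst-case regret is of order $\sqrt{rT}$ [7, 8].

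### 1.1 Problem Statement

**The Difficulty with EAs:** The estimates determine the sample sizes, and the sample sizes determine the accuracy of the estimates. One would like to break this circle by conditioning on the sample sizes and then using classical fixed-sample theory.

**Prior Proofs:** Martin and Tilak [9] found a gap in the early convergence proofs for Pursuit algorithms. Zhang, Oommen, Granmo and Jiao [1] then proposed a new proof for the DPA. It treats the estimates as independent, and applies Hoeffding's two-sample inequality [10] conditionally on the sample sizes. Section 3 shows that this conditional inequality fails for the DPA.

**Prior Work on Adaptive Data:** Adaptive sample means are biased, both unconditionally [11] and conditionally [12]. Marschner [13] and Chen and Andrews [14] develop conditional inference for a given design. Under the Upper Confidence Bound (UCB) rule the sample means are asymptotically normal, because the sample sizes are nearly deterministic [15]. That guarantee is unconditional and asymptotic, and such stability cannot hold uniformly when the worst-case regret is of order $\sqrt T$ [16]. To our knowledge, the regret needed to make the ordinary estimates conditionally valid has not been determined.

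**Rationale for this Paper:** We ask which automata permit the conditioning step, up to a tolerance η, and how fast they can learn in stationary Bernoulli Environments. Theorem 1 characterizes these automata. Theorem 2, the main result, is their counterpart of the Lai–Robbins theorem, with matching constants. Theorem 3 gives the order of their worst-case regret. Theorem 6 shows that the order $(\ln T)^2$ persists under two weaker requirements.

**Borrowed Ideas:** The link between conditional bias and the derivative of the design probability appears in [13]. Laplace noise comes from differential privacy [17], and noise is used to limit selection effects in [11, 18, 19]. Azize et al. [20] obtain optimal logarithmic regret at a fixed privacy level. As in their work, we accumulate noisy batch statistics and pass through an intermediate Environment in the lower bound, although our lower bounds assume no privacy. Our algorithm switches from a KL-UCB index [6] to a minimax index [7], in the manner of [21].

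## 2 Overview of Decoupled Automata

We use the following notation.

- $\alpha_1,\dots,\alpha_r$: The actions, where $r\ge2$.
- $D=(d_1,\dots,d_r)\in(0,1)^r$: The reward probabilities. We put $d^*=\max_i d_i$ and $H_i=d^*-d_i$.
- $m$: The index of an optimal action, which need not be unique.
- $S_i(n)$: The number of rewards among the first $n$ responses to $\alpha_i$. All responses are independent, and we regard them as drawn in advance.
- $n_i(t)$: The number of selections of $\alpha_i$ up to time $t$. The vector of these counts is $\mathbf n(t)$.
- $\hat d_i(t)=S_i(n_i(t))/n_i(t)$: The estimate of $d_i$. We put $Z_i(t)=S_i(n_i(t))-d_in_i(t)$.
- $R_T(D)=\sum_iH_iE_D[n_i(T)]$: The regret.
- $\sigma(x)=\sqrt{x(1-x)}$, $\ \mathrm{logit}\,x=\ln\frac x{1-x}$, and $\mathrm{kl}(x,y)=x\ln\frac xy+(1-x)\ln\frac{1-x}{1-y}$.
- $\varphi(x)=2\arcsin\sqrt x$. Its inverse is $\chi$, extended by $0$ below $0$ and by $1$ above $\pi$.
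- $\rho(x,y)=|\varphi(x)-\varphi(y)|$: The Fisher–Rao distance. We write $x\oplus h=\chi(\varphi(x)+h)$.

An *automaton* is any rule, possibly randomized, that selects the next action from the history of actions and responses. It may know the horizon $T$. A family of automata, one for each $T$, is *consistent* if $R_T(D)=o(T^a)$ for every $D$ and every $a>0$.

An automaton is **η-decoupled** if, for all $D$ and $i$,

$$\big|E_D[Z_i(T)\mid\mathbf n(T)]\big|\le\eta\,\sigma(d_i)\sqrt{n_i(T)}.\tag{1}$$

That is, the conditional bias of $\hat d_i$ is at most η standard errors. The automaton is **fully** η-decoupled if this bound holds at every $t\le T$, given the entire sequence of actions up to $t$. By averaging, this implies (1).

An automaton is (fully) **(η,δ)-decoupled** if there is a (fully) η-decoupled automaton such that, in every Environment, the laws of their histories up to $T$ are within total variation δ. A bound on a probability conditioned on an event $A$ then carries over with an error of at most $2\delta/Pr\{A\}$. Thus δ measures how rare an event one may condition on.

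The probability of a history in which each $\alpha_i$ has $n_i$ trials and $s_i$ rewards is $\prod_id_i^{s_i}(1-d_i)^{n_i-s_i}$ times a factor free of $D$. Hence the same histories are possible in all Environments, and every event $A$ determined by time $t$ satisfies

$$\frac{\partial Pr_D\{A\}}{\partial\,\mathrm{logit}\,d_i}=E_D[Z_i(t)\mathbf 1_A].\tag{2}$$

**Theorem 1** *An automaton is η-decoupled if and only if, for every possible event $A=\{\mathbf n(T)=\mathbf n\}$ and all $D,D'$,*

$$Pr_{D'}\{A\}\le Pr_D\{A\}\exp\Big(\eta\sum_i\sqrt{n_i}\,\rho(d_i,d_i')\Big).\tag{3}$$

*In that case, for all $x>0$ and all real $c_i$, not all zero, with sums taken over the actions having $n_i\ge1$,*

$$Pr_D\Big\{\sum_ic_i(\hat d_i-d_i)\ge x+\frac\eta2\sum_i\frac{|c_i|}{\sqrt{n_i}}\ \Big|\ A\Big\}\le\exp\Big(-\frac{2x^2}{\sum_ic_i^2/n_i}\Big).\tag{4}$$

*Also, for $n_i\ge1$ and $d_i\le x\le1$, and symmetrically for the lower tail,*

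$$Pr_D\{\hat d_i\ge x\mid A\}\le\exp\big(-n_i\,\mathrm{kl}(x,d_i)+\eta\sqrt{n_i}\,\rho(x,d_i)\big).\tag{5}$$

*For a fully η-decoupled automaton, these bounds hold at every $t\le T$, with $A$ specifying the whole action sequence.*

**Proof:** The derivative of $\varphi(d)$ with respect to $\mathrm{logit}\,d$ is $\sigma(d)$. By (2), the derivative of $\ln Pr_D\{A\}$ with respect to $\varphi(d_i)$ is therefore $E_D[Z_i\mid A]/\sigma(d_i)$. This proves the equivalence.

Let $\mathrm{logit}\,d_i'=\mathrm{logit}\,d_i+\lambda_i$. Since $\sigma\le1/2$, we have $\rho(d_i,d_i')\le|\lambda_i|/2$. Let $\Lambda_i$ be the cumulant generating function of a centred response to $\alpha_i$, so that $\Lambda_i(\lambda)\le\lambda^2/8$ [10]. A change of measure and (3) give

$$E_D\big[e^{\sum\lambda_iZ_i}\mid A\big]=e^{\sum n_i\Lambda_i(\lambda_i)}\frac{Pr_{D'}\{A\}}{Pr_D\{A\}}\le\exp\sum_i\Big(\frac{n_i\lambda_i^2}8+\frac{\eta\sqrt{n_i}\,|\lambda_i|}2\Big).$$

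Take $\lambda_i=\lambda c_i/n_i$, apply Markov's inequality and optimize over $\lambda>0$. This gives (4).

For (5), obtain $D'$ by replacing $d_i$ with $x<1$. Then $Pr_D\{\hat d_i\ge x,\,A\}\le e^{-n_i\mathrm{kl}(x,d_i)}Pr_{D'}\{A\}$, and (3) applies. The case $x=1$ follows by taking a limit. The argument for action sequences is identical. ∎

## 3 The Conditioning Step in Previous Proofs

For two actions with $H=d_1-d_2>0$, Eq. (11) of [1] asserts that

$$Pr\{\hat d_1(t)\le\hat d_2(t)\mid n_1(t)=n\}\le e^{-z^2},\qquad z^2=\frac{2H^2}{n^{-1}+(t-n)^{-1}}.\tag{6}$$

Recall that, after each reward, the DPA moves a fixed amount of selection probability to the action with the largest estimate. Suppose that it starts with $n\ge1$ trials of each action and with equal selection probabilities, and let $d_2$ be irrational. Then (6) fails for large $t$, for the following reasons.

1. Let $F$ be the event that $\alpha_1$ is never selected after its initial trials. It occurs if $\alpha_1$ is penalized in all these trials, and $\alpha_2$ is then selected and rewarded until its selection probability reaches unity. Hence $Pr\{F\}>0$.
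2. On $F$ we have $\hat d_2(t)\to d_2\ne\hat d_1$. If $\hat d_1>d_2$, then $\alpha_1$ would eventually lead for good and would almost surely be selected again. So $\hat d_1<d_2$ almost surely on $F$.
3. The events $\{n_1(t)=n\}$ decrease to $F$. The left side of (6) therefore tends to $1$, while the right side tends to $e^{-2nH^2}<1$.

This refutes the step, and says nothing against the ε-optimality of the DPA itself.

For an η-decoupled automaton, (4) gives (6) with $e^{-(z-\eta)^2}$ in place of $e^{-z^2}$, whenever $z\ge\eta$. We cannot take $\eta=0$, since (3) would then give the counts the same law in all Environments. It remains to find the cost of a positive η.

## 4 The Optimal Regret of Decoupled Automata

Let $\eta\in(0,1]$, $\delta\in[0,1]$ and $T\ge r$, and put $L=\min\{\ln(1/\delta),\ln T\}$. For an inferior action write $\rho_i=\rho(d_i,d^*)$. Define $N_i(T)$ as the solution $N>(L/(\eta\rho_i))^2$ of

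$$N\cdot\mathrm{kl}\Big(d_i\oplus\frac L{\eta\sqrt N},\ d^*\Big)=\ln T.\tag{7}$$

On this range the left side increases continuously from $0$ to $\infty$, so the solution is unique. It satisfies $\ln T/\mathrm{kl}(d_i,d^*)\le N_i(T)=O((\ln T)^2)$.

**Theorem 2** *Fix $r$, $\eta\in(0,1]$ and any sequence $\delta=\delta_T\in[0,1]$.*

*(a) Every consistent family of $(\eta,\delta_T)$-decoupled automata satisfies $\liminf_T E_D[n_i(T)]/N_i(T)\ge1$, for every $D$ and every inferior $\alpha_i$.*

*(b) The algorithm of Section 4.3, which is given $r,\eta,\delta_T$ and $T$, is fully $(\eta,\delta_T)$-decoupled. It satisfies $E_D[n_i(T)]/N_i(T)\to1$, for every $D$ and every inferior $\alpha_i$.*

The shift $L/(\eta\sqrt N)$ in (7) tends to $0$ if and only if $L=o(\sqrt{\ln T})$, and it tends to $\rho_i$ if $L/\sqrt{\ln T}\to\infty$. The optimal regret is therefore

$$R_T(D)\sim\begin{cases}\displaystyle\ln T\sum_{i:H_i>0}\frac{H_i}{\mathrm{kl}(d_i,d^*)}&\text{if and only if }L=o(\sqrt{\ln T}),\\[3mm]\displaystyle\frac{L^2}{\eta^2}\sum_{i:H_i>0}\frac{H_i}{\rho_i^2}&\text{if }L/\sqrt{\ln T}\to\infty.\end{cases}\tag{8}$$

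For $\delta=0$ we have $L=\ln T$, and the second line is the squared-logarithmic law.

**Theorem 3** *There are absolute constants $c,C>0$ such that, for all $T\ge r\ge2$ and $\eta\in(0,1]$:*

*(a) If $\delta\le1/20$, every $(\eta,\delta)$-decoupled automaton has $\sup_DR_T(D)\ge c\min\{T,\sqrt{rT}/\eta\}$.*

*(b) For every $\delta\in[0,1]$, the algorithm of Section 4.3 has $\sup_DR_T(D)\le C\sqrt{rT}/\eta$.*

The proof has four steps. Firstly, Theorem 1 limits how quickly the probability of abandoning an action can fall as that action improves, which gives the lower bounds. Secondly, we construct a noisy summary of a batch of responses, called a score, whose disclosure barely biases the batch. Thirdly, we show that an automaton that reads only scores is decoupled, and we define our algorithm. Finally, we bound its regret.

### 4.1 The Lower Bounds

Fix $i$, and let $D^y$ be $D$ with $d_i$ replaced by $y$. Summing (3) over the count vectors shows that every $(\eta,\delta)$-decoupled automaton satisfies

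$$Pr_{D^y}\{n_i(T)\le M\}\ge e^{-\eta\sqrt M\rho(d_i,y)}\,Pr_D\{n_i(T)\le M\}-2\delta.\tag{9}$$

On a history with $n$ trials and $s$ rewards of $\alpha_i$, the likelihood ratio of $D^z$ to $D^y$ is

$$\exp\big(-n\,\mathrm{kl}(y,z)+\beta(s-ny)\big),\qquad\beta=\mathrm{logit}\,z-\mathrm{logit}\,y.\tag{10}$$

**Proof of Theorem 2(a):** Fix $\gamma\in(0,1)$. Put $N=N_i(T)$, $M=(1-\gamma)^2N$, $A=\{n_i(T)\le M\}$ and $h_T=L/(\eta\sqrt N)$. It suffices to show that $Pr_D\{A\}\to0$.

Suppose instead that $Pr_D\{A\}\ge p>0$ along a subsequence, on which we may assume that $h_T\to h\in[0,\rho_i]$. Note that $\delta\le e^{-L}$. If $h>0$, then $L\to\infty$ and $\eta\sqrt M=(1-\gamma)L/h_T$.

1. Suppose that $h=\rho_i$. Choose $z\in(d^*,1)$ with $(1-\gamma)\rho(d_i,z)<(1-\gamma/2)\rho_i$. By (9), for large $T$,
$$Pr_{D^z}\{A\}\ge pe^{-(1-\gamma/2)L}-2e^{-L}\ge\tfrac p2\,T^{-(1-\gamma/2)}.$$

2. Suppose that $h<\rho_i$, and put $y=d_i\oplus h$. By (7), $N\sim\ln T/\mathrm{kl}(y,d^*)$, and so $L=O(\sqrt{\ln T})$. If $h=0$, then $D^y=D$. If $h>0$, then (9) gives $Pr_{D^y}\{A\}\ge pe^{-(1-\gamma/2)L}-2e^{-L}$ for large $T$. In either case $Pr_{D^y}\{A\}\ge T^{-o(1)}$.

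   With β as in (10), choose $z\in(d^*,1)$ and $\varepsilon>0$ such that
$$(1-\gamma)\big(\mathrm{kl}(y,z)+\beta\varepsilon\big)<\mathrm{kl}(y,d^*).$$
By Hoeffding's maximal inequality [10], the $D^y$-probability that $S_i(n)-ny\le-\varepsilon M$ for some $n\le M$ is at most $e^{-2\varepsilon^2M}$. This decays like a power of $T$, and is negligible beside $Pr_{D^y}\{A\}$. On the rest of $A$, the ratio (10) is at least $e^{-M(\mathrm{kl}(y,z)+\beta\varepsilon)}\ge T^{-(1-\gamma)}$ for large $T$. Hence $Pr_{D^z}\{A\}\ge T^{-(1-\gamma)-o(1)}$.

In both cases $\alpha_i$ is optimal in $D^z$, and

$$R_T(D^z)\ge(z-d^*)(T-M)Pr_{D^z}\{A\}\ge T^{\gamma/2-o(1)}.$$

This contradicts consistency. ∎

**Proof of Theorem 3(a):** Let $D=(\frac12,\dots,\frac12)$, choose $i$ with $E_D[n_i(T)]\le T/r$, and put $M=3T/(2r)$. By Markov's inequality, $Pr_D\{n_i(T)\le M\}\ge1/3$.

Let $h=\min\{1,1/(2\eta\sqrt M)\}$ and $y=\frac12\oplus h=\frac12+\frac12\sin h$. By (9),

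$$Pr_{D^y}\{n_i(T)\le M\}\ge\tfrac13e^{-1/2}-\tfrac1{10}\ge\tfrac1{10}.$$

Since $T-M\ge T/4$, we obtain $R_T(D^y)\ge(T\sin h)/80$, which is of the required order. ∎

### 4.2 A Score that Barely Biases its Batch

Let $S$ be the number of rewards in a batch of ν responses with reward probability $d$. Given a *budget* $0<u\le\sqrt\nu$, define the *score* of the batch by

$$Y=\psi(S)+\frac\xi w,\qquad\psi(s)=\varphi\Big(\frac{s+1}{\nu+2}\Big),\qquad w=2\sqrt\nu\,\operatorname{arsinh}\frac u{2\sqrt\nu},$$

where ξ is an independent variable with density $\frac12e^{-|x|}$. Note that $0.9u\le w\le u$, and that $w/u\to1$ as $u/\sqrt\nu\to0$.

**Theorem 4** *For every $d\in(0,1)$ and every real $y$:*

*(a) $|E[S\mid Y=y]-\nu d|\le u\,\sigma(d)$.*

*(b) The law of $S$ given $Y=y$ can be coupled with a Binomial$(\nu,d)$ variable $S'$ so that $E|S-S'|\le2u\,\sigma(d)$.*

*(c) For $0<v<w$, we have $E\,e^{v|Y-\varphi(d)|}\le e^7/(1-v/w)$.*

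**Proof:** (a) Let $p(s)$ denote the binomial probabilities. For $0\le s<\nu$ put $c_s=(s+1)(\nu-s)$, so that $c_s\ge\nu$. Since $\varphi'=1/\sigma$, we have $0<\psi(s+1)-\psi(s)\le c_s^{-1/2}$.

Let $q$ be any positive function with $|\ln q(s+1)-\ln q(s)|\le wc_s^{-1/2}$. Since $2\sqrt c\,\sinh(w/(2\sqrt c))$ decreases in $c$ and equals $u$ at $c=\nu$,

$$|q(s+1)-q(s)|\le2\sinh\Big(\frac w{2\sqrt{c_s}}\Big)\sqrt{q(s)q(s+1)}\le\frac u{\sqrt{c_s}}\sqrt{q(s)q(s+1)}.$$

Put $f(s)=(\nu-s)\,d\,p(s)=(s+1)(1-d)\,p(s+1)$, with $f(-1)=f(\nu)=0$. Then $(s-\nu d)p(s)=f(s-1)-f(s)$. Multiplying the two expressions for $f$ gives $f(s)=\sigma(d)\sqrt{c_s\,p(s)p(s+1)}$. Summation by parts and the Cauchy–Schwarz inequality now yield

$$\begin{aligned}\Big|\sum_s(s-\nu d)p(s)q(s)\Big|&=\Big|\sum_{s<\nu}f(s)\big(q(s+1)-q(s)\big)\Big|\\&\le u\sigma(d)\sum_{s<\nu}\sqrt{p(s)q(s)\,p(s+1)q(s+1)}\le u\sigma(d)\sum_sp(s)q(s).\end{aligned}$$

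So the law proportional to $pq$ has its mean within $u\sigma(d)$ of $\nu d$. The law of $S$ given $Y=y$ is the case $q(s)=e^{-w|y-\psi(s)|}$.

(b) The last bound also applies to $q_\pm=e^{\pm w\psi}$. The ratios $q/q_-$ and $q_+/q$ are nondecreasing, both for the $q$ of the conditional law and for $q=1$. Hence the conditional and binomial laws both lie stochastically between the laws proportional to $pq_-$ and $pq_+$. Coupling all four by their quantiles gives $|S-S'|\le S_+-S_-$, and the right side has mean at most $2u\sigma(d)$.

(c) By Jensen's inequality,

$$\mathrm{kl}(x,d)\ge-2\ln\big(\sqrt{xd}+\sqrt{(1-x)(1-d)}\big)=-2\ln\cos\frac{\rho(x,d)}2\ge\frac{\rho(x,d)^2}4.$$

The Chernoff bound thus gives, for either sign and all $x\ge0$,

$$Pr\{\pm(\varphi(S/\nu)-\varphi(d))\ge x\}\le e^{-\nu x^2/4}.\tag{11}$$

Also, $\rho(x,x')\le\pi\sqrt{|x-x'|}$, so $|\psi(S)-\varphi(S/\nu)|\le\pi/\sqrt\nu$. Therefore

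$$E\,e^{\sqrt\nu|\psi(S)-\varphi(d)|}\le e^\pi\Big(1+2\int_0^\infty e^{x-x^2/4}dx\Big)\le e^7.$$

Finally, $v\le\sqrt\nu$ and $E\,e^{v|\xi|/w}=1/(1-v/w)$. ∎

### 4.3 Automata that Read only Scores are Decoupled

Fix integers $0=b_0<b_1<\cdots$. The $k^{th}$ batch of $\alpha_i$ consists of its responses numbered $b_{k-1}+1,\dots,b_k$. Give this batch the budget $u_k=\eta(\sqrt{b_k}-\sqrt{b_{k-1}})$, which is at most $\sqrt{b_k-b_{k-1}}$. Let $Y_{i,k}$ be its score and $w_k$ the corresponding value of $w$. All the noise variables are independent.

**Theorem 5** *An automaton that uses the responses only through the scores of completed batches is fully η-decoupled. Moreover, given any possible action sequence with counts $n_i$, the reward totals $S_i(n_i)$ can be coupled with independent Binomial$(n_i,d_i)$ variables $S_i'$ so that $E|S_i(n_i)-S_i'|\le2\eta\,\sigma(d_i)\sqrt{n_i}$ for every $i$.*

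**Proof:** Fix an action sequence. Given all responses and noise variables, its probability is a function of the scores $Y_{i,k}$ with $b_k\le n_i$. Given these scores, the sequence therefore carries no further information about the responses.

Under this conditioning the batches remain independent. Each completed batch has the law treated in Theorem 4, and the remaining responses keep their original law. The budgets of the completed batches of $\alpha_i$ sum to at most $\eta\sqrt{n_i}$. We now add up parts (a) and (b) of Theorem 4 over the batches, and average over the scores. ∎

The coupling is an approximate form of the independence assumed in [1].

**The algorithm.** Let $K=\lceil(T/r)^{1/8}\rceil$. Take $b_k=k^4$ for $k\le K$, and $b_k=4b_{k-1}$ for $k>K$. An action with $k$ completed batches has the index $I_{i,k}$, where $I_{i,0}=\infty$. At every step, select an action with the largest index, breaking ties by the subscript.

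For $1\le k\le K$, define

$$v_k=\frac{k\,w_k}{k+1},\qquad V_k=\sum_{j\le k}v_j,\qquad\bar Y_{i,k}=\frac1{V_k}\sum_{j\le k}v_jY_{i,j},$$

$$g_k=k(7+\ln(k+1)),\qquad\ell_k=L+\ln(4rk^2),\qquad U_{i,k}=\chi\Big(\bar Y_{i,k}+\frac{\ell_k+g_k}{V_k}+2\sqrt{\frac{\ell_k}{b_k}}\Big).$$

Write $\bar X_{i,k}=S_i(b_k)/b_k$, and set

$$x_{i,k}=\begin{cases}U_{i,k},&\delta\le1/T,\\\max\{U_{i,k},\bar X_{i,k}\},&\delta>1/T,\end{cases}\qquad I_{i,k}=\sup\{y\in[x_{i,k},1]:b_k\,\mathrm{kl}(x_{i,k},y)\le\ln(Tk^2)\}.$$

The raw mean is thus used only when $\delta>1/T$, and then only if it exceeds the upper bound $U_{i,k}$ computed from the scores.

For $k>K$, set

$$I_{i,k}=\chi(Y_{i,k})+B_k,\qquad B_k=\frac1{\eta\sqrt{b_k}}\Big(\frac T{rb_k}\Big)^{1/4}.$$

**The algorithm is fully (η,δ)-decoupled.** Theorem 4(c) gives $E\,e^{V_k|\bar Y_{i,k}-\varphi(d_i)|}\le\prod_{j\le k}e^7(j+1)\le e^{g_k}$. Hence

$$Pr\{|\bar Y_{i,k}-\varphi(d_i)|\ge x\}\le e^{g_k-V_kx}.\tag{12}$$

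By (11) and (12), outside an event of probability $2e^{-\ell_k}$ we have $U_{i,k}\ge d_i\oplus2\sqrt{\ell_k/b_k}\ge\bar X_{i,k}$. Summing over $i$ and $k$,

$$Pr\big\{U_{i,k}<\max\{d_i,\bar X_{i,k}\}\text{ for some }i\text{ and some }k\le K\big\}\le e^{-L}.\tag{13}$$

If $\delta\le1/T$, the algorithm reads only scores, and Theorem 5 applies. If $\delta>1/T$, compare it with the automaton that has the same $L$ but always takes $x_{i,k}=U_{i,k}$. Theorem 5 applies to the latter, and by (13) the two histories coincide with probability at least $1-e^{-L}=1-\delta$.

### 4.4 The Regret of the Algorithm

We need two facts about the indices. The first is that

$$Pr\{I_{m,k}<d^*\text{ for some }k\le K\}\le2/T.\tag{14}$$

If $\delta\le1/T$, this follows from (13). Otherwise, $I_{m,k}<d^*$ forces both $\bar X_{m,k}<d^*$ and $b_k\mathrm{kl}(\bar X_{m,k},d^*)>\ln(Tk^2)$. By the Chernoff bound this has probability at most $1/(Tk^2)$, and we sum over $k$.

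Secondly, for $k>K$ put $e_{i,k}=|\chi(Y_{i,k})-d_i|$. Here $u_k=\eta\sqrt{b_k}/2$, and χ is 1-Lipschitz. Theorem 4(c) with $v=w_k/2$ gives

$$Pr\{e_{i,k}\ge x\}\le2e^7\exp(-\eta\sqrt{b_k}\,x/5).\tag{15}$$

**Proof of Theorem 2(b):** Fix $D$, an inferior $\alpha_i$ and $\gamma>0$. Put $x(h)=d_i\oplus(2\varepsilon+h/(1+\gamma))$, where $\varepsilon>0$ is so small that, for all $h\in[0,\rho_i]$,

$$x(h)<d^*-\varepsilon\quad\text{and}\quad\mathrm{kl}(x(h),d^*-\varepsilon)>\frac{\mathrm{kl}(d_i\oplus h,d^*)}{1+\gamma}+\varepsilon.\tag{16}$$

Such an ε exists by compactness, since both inequalities are strict at $\varepsilon=0$.

Let $N=N_i(T)$ and $h_T=L/(\eta\sqrt N)$, and let $k_0$ be the least $k$ with $k^4\ge(1+\gamma)^2N$. Then $k_0\to\infty$, $k_0\le K$ for large $T$, and $b_{k_0}\sim(1+\gamma)^2N$.

For $k\le K$, the numbers $V_k$ and $g_k$ do not depend on $T$. The budget is $\eta(2k-1)$ and the batch size is of order $k^3$, so $V_k\sim\eta k^2$ and $g_k=o(k^2)$. Let $F_k$ be the event that $\bar Y_{i,k}$ or $\varphi(\bar X_{i,k})$ exceeds $\varphi(d_i)+\varepsilon$. By (11) and (12), $Pr\{F_k\}\le C_1e^{-c_1k^2}$, with positive constants that do not depend on $T$.

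For $k_0\le k\le K$ we have $L/(\eta k^2)\le h_T/(1+\gamma)\le\pi$. Uniformly over these $k$, it follows that

$$\frac{\ell_k+g_k}{V_k}+2\sqrt{\frac{\ell_k}{b_k}}\le\frac{h_T}{1+\gamma}+o(1).$$

So, for large $T$, we have $x_{i,k}\le x(h_T)$ outside $F_k$. By (16) and (7),

$$b_k\,\mathrm{kl}(x_{i,k},d^*-\varepsilon)\ge(1+\gamma)\ln T+\varepsilon k^4>\ln(Tk^2).$$

Thus $I_{i,k}<d^*-\varepsilon$ outside $F_k$.

Let $G$ be the event that some index of $\alpha_m$ is below $d^*-\varepsilon$. Since $b_K\ge\sqrt{T/r}$, (14) and (15) give $Pr\{G\}\le3/T$ for large $T$. Outside $G\cup F_k$, the action $\alpha_i$ is never selected after its $k^{th}$ batch. Considering the first $k\ge k_0$ for which $F_k$ fails, we obtain

$$E[n_i(T)]\le b_{k_0}+\sum_{k=k_0}^{K-1}b_{k+1}Pr\{F_k\}+T\,Pr\{F_K\cup G\}=b_{k_0}+O(1).$$

As γ is arbitrary, $\limsup E[n_i(T)]/N\le1$. In particular the family is consistent, and part (a) supplies the matching lower limit. ∎

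**Proof of Theorem 3(b):** Here $C$ denotes an absolute constant that may change from line to line. Actions with at most $K$ completed batches are selected at most $rb_{K+1}\le64\sqrt{rT}$ times in all.

Let $W=\sup_k(d^*-I_{m,k})_+$, which is at most $1$. If $\alpha_i$ is selected with $k>K$ completed batches, then $I_{i,k}\ge d^*-W$, and so

$$H_i\le W+e_{i,k}+B_k.$$

Put $a_k=T/(rb_k)$, a geometric sequence for $k>K$. By (14) and (15),

$$E[W]\le\frac2T+\sum_{k>K}E(e_{m,k}-B_k)_+\le\frac2T+\frac C\eta\sqrt{\frac rT}\sum_{k>K}\sqrt{a_k}\,e^{-a_k^{1/4}/5}.$$

The last sum is bounded by an absolute constant. Hence $W$ contributes at most $C\sqrt{rT}/\eta$ to the regret.

The action $\alpha_i$ is selected at most $3b_k$ times while it has exactly $k>K$ completed batches, and only if $n_i(T)\ge b_k$. This last event is independent of $e_{i,k}$, because the $k^{th}$ batch is not consulted until it is complete. The remaining regret is therefore at most

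$$\sum_i\sum_{k>K}3b_k\big(E[e_{i,k}]+B_k\big)Pr\{n_i(T)\ge b_k\}\le\frac C\eta\sum_iE\Big[\sqrt{n_i(T)}+\Big(\frac{T\,n_i(T)}r\Big)^{1/4}\Big].$$

Since $\sum_in_i(T)=T$, concavity bounds the right side by $C\sqrt{rT}/\eta$. ∎

**Remark:** For $\delta=0$, the constant in (8) can be attained without knowing $T$. Take $K=\infty$, and use as the index $U_{i,k}$ itself, computed at time $t$ with $L=\ln(t+2)+2\ln\ln(t+2)$. Theorem 5 applies at all times. By (13), the expected number of times at which the index of $\alpha_m$ is below $d^*$ is finite. At any other time up to a large $T$, selecting $\alpha_i$ with $b_k\ge(1+\gamma)^2(\ln T)^2/(\eta\rho_i)^2$ requires $F_k$, for a small enough ε. Hence $E[n_i(T)]\le(1+o(1))(\ln T)^2/(\eta\rho_i)^2$. We do not claim Theorem 3(b) for this version.

## 5 The Difference between Losing a Shift and Losing the Exponent

One might hope to recover logarithmic regret by relaxing the constants in the two-action inequality, or by correcting the estimates for their bias. The next theorem rules out the first, and rules out the second as long as the Chernoff exponent is kept. Write $\mathrm{kl}^-(x,y)=\mathrm{kl}(\min\{x,y\},y)$ and $\mathrm{kl}^+(x,y)=\mathrm{kl}(\max\{x,y\},y)$.

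**Theorem 6** *Fix $i$, and suppose that a consistent family satisfies one of the following conditions.*

*(a) We have $r=2$, and there is a constant $C>0$ such that, for all $T$, $D$, $z>0$ and all possible $0<n<T$,*

$$Pr_D\Big\{|\hat d_1-\hat d_2-(d_1-d_2)|\ge z\sqrt{n^{-1}+(T-n)^{-1}}\ \Big|\ n_1(T)=n\Big\}\le Ce^{-z^2/C}.$$

*(b) There are estimators $\tilde d_i\in[0,1]$, arbitrary functions of the history up to $T$, and constants $C_D$ such that, for all $T$, $D$, $x\in[0,1]$ and all possible $n\ge1$,*

$$Pr_D\{\tilde d_i\le x\mid n_i(T)=n\}\le e^{-n\,\mathrm{kl}^-(x,d_i)+C_D\sqrt n},$$

$$Pr_D\{\tilde d_i\ge x\mid n_i(T)=n\}\le e^{-n\,\mathrm{kl}^+(x,d_i)+C_D\sqrt n}.$$

*Then $\liminf_TE_D[n_i(T)]/(\ln T)^2>0$ in every Environment in which $\alpha_i$ is inferior.*

**Proof:** Fix such a $D$. Define $d^\pm$ by $\mathrm{logit}\,d^\pm=\mathrm{logit}\,d_i\pm\beta$, with β so large that $d^+>d^*$, and let $D^\pm$ be $D$ with $d_i$ replaced by $d^\pm$. Let $M=c(\ln T)^2$, and suppose that $Pr_D\{n_i(T)\le M\}\ge1/2$ for infinitely many $T$. We show that, for all large such $T$,

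$$Pr_{D^+}\{n_i(T)\le M\}\ge\frac{e^{-C'\sqrt M}}{16(M+1)^4},\tag{17}$$

where $C'$ does not depend on $c$. For small $c$, (17) makes $R_T(D^+)$ grow like a power of $T$. This contradicts consistency, and so $E_D[n_i(T)]\ge M/2$ for all large $T$.

Choose $s\le n\le M$ such that $F=\{n_i(T)=n,\ S_i(n)=s\}$ has probability $p\ge1/(2(M+1)^2)$ under $D$. Put $A=\{n_i(T)=n\}$. If $n=0$, the probability of $A$ does not depend on $d_i$, and (17) is immediate. So let $n\ge1$.

(a) By symmetry, take $i=1$. For $0\le\tau\le\beta$, form $D_\tau$ by raising $\mathrm{logit}\,d_1$ by τ and lowering $\mathrm{logit}\,d_2$ by $\tau n/(T-n)$. By (2), the derivative of $\ln Pr_{D_\tau}\{A\}$ in τ is $n$ times the conditional bias of $\hat d_1-\hat d_2$. Integrating the assumed tail bound shows that this derivative is $O(\sqrt n)$. Hence $Pr_{D_\beta}\{A\}\ge pe^{-C'\sqrt M/2}$ for a suitable $C'$.

Now $D_\beta$ differs from $D^+$ only in its second coordinate, and by $O(M/T)$. The likelihood ratio of the first $T$ responses to $\alpha_2$ thus has second moment $(1+O(M^2/T^2))^T\le2$ under $D^+$. By the Cauchy–Schwarz inequality, $Pr_{D^+}\{A\}\ge\frac12Pr_{D_\beta}\{A\}^2$, which gives (17).

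(b) The law of the history given $F$ does not depend on $d_i$. Let $x$ be a median of $\tilde d_i$ under this law. By (10),

$$Pr_{D^+}\{A,\ \tilde d_i\le x\}\ge\tfrac p2\exp\big(-n\,\mathrm{kl}(d_i,d^+)+\beta(s-nd_i)\big).$$

The function $\mathrm{kl}^-(\cdot,d^+)$ is convex, and its tangent at $d_i$ gives $\mathrm{kl}^-(x,d^+)\ge\mathrm{kl}(d_i,d^+)-\beta(x-d_i)$. Dividing by the assumed bound on the lower tail, we obtain

$$Pr_{D^+}\{A\}\ge\tfrac p2\exp\big(\beta(s-nx)-C_{D^+}\sqrt n\big).$$

The same argument for the upper tail under $D^-$ gives

$$1\ge Pr_{D^-}\{A\}\ge\tfrac p2\exp\big(-\beta(s-nx)-C_{D^-}\sqrt n\big).$$

Multiplying the two inequalities cancels the unknown correction $s-nx$, and yields (17). ∎

By (4) and (5), every η-decoupled automaton satisfies (b), and also (a) when $r=2$. Together with Theorem 2, this shows that $(\ln T)^2$ is the optimal order under either requirement.

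Giving up a constant fraction of the exponent, with a different estimator, is much cheaper. One can run a standard index rule on every second response to each action and reserve the others for estimation. The regret is then logarithmic, but the conditional bounds are those of a sample of half the size.

## 6 Conclusions

The conditioning step of [1] is invalid for the DPA, but an automaton can be designed to permit it, up to any positive tolerance η. For consistent automata in stationary Bernoulli Environments, the asymptotic price is that the $\ln T/\mathrm{kl}(d_i,d^*)$ trials of Lai and Robbins become $(\ln T)^2/(\eta\rho_i)^2$ trials. If an exceptional probability δ is allowed, Eq. (7) gives the whole trade-off, and the first-order price vanishes exactly when $\ln(1/\delta)=o(\sqrt{\ln T})$.

The constants in our algorithm have not been tuned for small $T$. Our lower bounds concern the conditional bias, or tail bounds at all deviations, and we make no claim about the cost of requiring only the single instance (6). Other reward distributions, and a horizon-free algorithm that attains Theorems 2 and 3 together, remain open.
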